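\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\btheta{\boldsymbol{\theta}}
\def\bxi{\boldsymbol{\xi}}
\def\mbb{\mathbf{b}}\def\mbx{\mathbf{x}}\def\mbe{\mathbf{e}}
\def\mbA{\mathbf{A}}\def\mbI{\mathbf{I}}\def\mbQ{\mathbf{Q}}
\def\mbT{\mathbf{T}}\def\mbU{\mathbf{U}}\def\mbV{\mathbf{V}}
\def\mbW{\mathbf{W}}\def\mbY{\mathbf{Y}}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\opt{\mathrm{opt}}\def\Fro{\mathrm{F}}
\def\loc{\ell_{\mathcal{F}}^{\mathrm{loc}}(r)}
\def\HH{\mathcal{H}^{s\times s}_{\mu,L}}
\DeclareMathOperator{\Alg}{Alg}
\DeclareMathOperator{\Cvg}{Cvg}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Sens}{Sens}
\DeclareMathOperator{\tr}{tr}

\title{Generalization of Unrolled Networks:\\ An Elementary Proof of the Local Rademacher Bound}
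\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much empirical process theory is needed to bound the generalization of an unrolled solver? Eamaz, Yeganegi and Soltanalian bound its local Rademacher complexity in terms of convergence, stability and sensitivity. Their argument rests on vector contraction, Talagrand's inequality and Dudley's integral. We give a one-page proof whose only probabilistic tool is the exponential-moment bound for a finite maximum. The resulting inequality holds for every sample, has explicit constants, and lacks two of the original error terms. The published statement leaves one function class undefined. Our proof applies to the class of matrix-valued neural modules, and also to the class of their scalar errors when the covering number is taken in the worst case over the target. For scalar errors at the true target alone, we show that the statement is false.
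\end{abstract}

\section{Introduction}
An unrolled network runs $k$ steps of an iterative solver and learns the parameters of those steps. Its statistical behavior should therefore reflect the numerical properties of the solver. Chen, Zhang, Reisinger and Song \cite[Theorem~5.1]{chen2020} formulated a bound of this kind for quadratic programs. Eamaz, Yeganegi and Soltanalian \cite[Theorem~1]{eamaz2025} carried it over to sparse quadratic programs, as the main guarantee for their physics-inspired binary networks. Their bound asserts that, for every $t>0$,
\begin{equation}
\label{target}
\EE R_N\loc\le \Sens(k)B_{\btheta}+\widehat{\Stab}(k)\Bigl(\sqrt{(\Cvg(k)+\sqrt r)^2C_1+C_2}+C_3+4\Bigr),
\end{equation}
where $\Gamma=\Gamma(N)$ is a covering number associated with the neural module, and
\[
C_1=\mathcal O(\log\Gamma),\quad
C_2=\mathcal O\Bigl(\frac{t\log\Gamma}{N}+(C_3+1)\frac{\log\Gamma}{\sqrt N}\Bigr),\quad
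C_3=\mathcal O\Bigl(\frac{\log\Gamma}{\sqrt N}+\frac{\sqrt{\log\Gamma}}{e^t}\Bigr).
\]
The remaining symbols are defined in Section~\ref{sec_gen}.

The only earlier argument we know is that of \cite{chen2020}, to which \cite{eamaz2025} refers after adapting its first step. It has four parts. A small population loss is shown to force a small matrix error. Vector contraction \cite{maurer2016} transfers the Rademacher complexity to the neural module. Talagrand's inequality, in the form used in \cite{bartlett2005}, converts the population radius to an empirical one. Dudley's integral then produces the covering number.

\subsection{Motivations and Contributions}
There is a standard short route to local complexity bounds: take one finite cover and apply Massart's lemma \cite{massart2000}, as in \cite[Lemma~1]{lei2015}. Covering a vector-valued class is also a known substitute for contraction \cite{park2022}. By itself, this route does not give \eqref{target}. Its leading term, $\sqrt{2r\log\Gamma/N}$, has no stability factor, and a cover of the losses must also account for the solver parameters. Our contributions are as follows.

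\noindent\textbf{1) The stability factor comes from a deterministic inequality.}
The relevant radius is at most $\sqrt r$. It is also at most the stability constant times the diameter of the matrix class. If the stability constant is large, the first bound suffices. If it is small, convergence bounds the diameter, and the second suffices. This is Lemma~\ref{lem_key}. The matrix computation in it comes from \cite[Lemma~4.2]{chen2020} and \cite[Lemma~2]{eamaz2025}. We reprove it and apply it to two models at one input, so that no risk has to be estimated. A tension between stability and convergence was established earlier, for a different notion of stability, in \cite{chen2018}.

\noindent\textbf{2) One finite maximum replaces contraction, concentration and chaining.}
We replace each cell of a cover by its lower envelope, as in classical bracketing \cite{vdv1996}. The envelope inherits the localization constraint exactly, and the remainder contributes the term $\Sens(k)B_{\btheta}$ with its stated constant. This gives \eqref{target} for each sample, with $C_2=C_3=0$.

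\noindent\textbf{3) The meaning of the covering number is settled.}
In \cite{eamaz2025}, $\Gamma(N)$ is the covering number of a class $\ell_{\mathcal Q}$ that is never defined. We prove \eqref{target} under both readings in Definition~\ref{def_cov}. The reading used in \cite{chen2020}, scalar errors at the true target only, admits no proof: Section~\ref{sec_ex} gives a counterexample.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\Fro$ for the Frobenius norm. For a fixed $\mathcal S\subseteq\{1,\dots,n\}$ of size $s\ge1$, put $\bar\mbQ=\mbQ[\mathcal S,:]$, $\tilde\mbQ=\mbQ[\mathcal S,\mathcal S]$ and $\bar\mbb=\mbb[\mathcal S]$. The set $\HH$ consists of the symmetric $s\times s$ matrices with spectrum in $[\mu,L]$, where $\mu>0$. The least size of an $\epsilon$-net of $\mathcal G$ in the supremum norm is $\mathcal N(\epsilon,\mathcal G,L_\infty)$. Population and sample averages are $\PP$ and $\PP_N$. Suprema and infima are assumed measurable wherever they are integrated.

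\section{Algorithm Unrolling}
We use the model of \cite{eamaz2025}. A neural module with parameter $\phi\in\Phi$ maps $\bxi\in\mathcal Y$ to a symmetric $n\times n$ matrix $\mbQ_\phi(\bxi)$. Let $\mbx^\opt(\mbQ,\mbb)$ minimize $\frac12\mbx^\top\mbQ\mbx-\mbb^\top\mbx$ among vectors supported on $\mathcal S$. When $\tilde\mbQ\in\HH$, its restriction to $\mathcal S$ is $\tilde\mbQ^{-1}\bar\mbb$. A solver with parameter $\btheta\in\Theta$ starts at a fixed $\mbx_0$ and returns $\Alg^k_{\btheta}(\mbQ,\mbb)$ after $k$ steps. The one-bit solver of \cite{eamaz2025} is
\begin{equation}
\label{update}
\mbx_k=\mathcal H_{\theta_k}\bigl(\delta\mbx_{k-1}-\mbW_k^\top(\bar\mbQ\mbx_{k-1}-\bar\mbb)\bigr),\qquad \mbW_k\in\{-\lambda,\lambda\}^{s\times n},
\end{equation}
where $\mathcal H_{\theta_k}$ is soft or hard thresholding. Our proof does not depend on this form. Labels are generated by an unknown target $\mbQ^\opt$, and the loss at $z=(\bxi,\mbb)$ is
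\[
\ell_{\btheta,\phi}(z)=\bigl\|\Alg^k_{\btheta}(\mbQ_\phi(\bxi),\mbb)-\mbx^\opt(\mbQ^\opt(\bxi),\mbb)\bigr\|.
\]

\section{Generalization Ability}
\label{sec_gen}
The solver enters through three worst-case constants. The inequalities below are required for all $\btheta,\btheta'\in\Theta$, all admissible $\mbb$, and all outputs $\mbQ,\mbQ'$ of the neural module.

\textbf{Convergence:}
\begin{equation}
\label{cvg}
\|\Alg^k_{\btheta}(\mbQ,\mbb)-\mbx^\opt(\mbQ,\mbb)\|\le\Cvg(k)\,\|\mbx_0-\mbx^\opt(\mbQ,\mbb)\|.
\end{equation}

\textbf{Stability:}
\begin{equation}
\label{stab}
\|\Alg^k_{\btheta}(\mbQ,\mbb)-\Alg^k_{\btheta}(\mbQ',\mbb)\|\le\Stab^{\bar\mbQ}(k)\,\|\tilde\mbQ-\tilde\mbQ'\|.
\end{equation}

\textbf{Sensitivity:}
\begin{equation}
\label{sens}
\|\Alg^k_{\btheta}(\mbQ,\mbb)-\Alg^k_{\btheta'}(\mbQ,\mbb)\|\le\Sens(k)\,\|\btheta-\btheta'\|.
\end{equation}
As in \cite{eamaz2025}, set $\widehat{\Stab}(k)=\sqrt2\,sN^{-1/2}\Stab^{\bar\mbQ}(k)$ and $B_{\btheta}=\frac12\sup_{\btheta,\btheta'\in\Theta}\|\btheta-\btheta'\|$.

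\begin{definition}
\label{def_loc}
Given a sample $z_1,\dots,z_N$ and independent uniform signs $\sigma_1,\dots,\sigma_N$, let
\[
\loc=\{\ell_{\btheta,\phi}:\PP_N\ell_{\btheta,\phi}^2\le r\},\qquad
R_N\loc=\EE_\sigma\sup_{\ell\in\loc}\frac1N\sum_{i=1}^N\sigma_i\ell(z_i).
\]
The empty class has complexity zero.
\end{definition}

\begin{definition}
\label{def_cov}
The number $\Gamma(N)$ may be taken to be either of the following:
\begin{align*}
\text{(a)}\quad&\mathcal N\bigl(N^{-1/2},\{\tilde\mbQ_\phi:\phi\in\Phi\},L_\infty\bigr),\quad\text{with the spectral norm on matrices;}\\
\text{(b)}\quad&\sup_{\mbT:\,\mathcal Y\to\HH}\mathcal N\bigl(N^{-1/2},\{\|\tilde\mbQ_\phi-\mbT\|_\Fro:\phi\in\Phi\},L_\infty\bigr).
\end{align*}
\end{definition}
Using the Frobenius norm or the full matrices in (a) can only increase $\Gamma(N)$, so those readings are covered too. We assume $\Gamma(N)<\infty$.

\begin{theorem}
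\label{main}
Under the assumptions of Appendix~\ref{app_assum}, for every $r\ge0$ and every sample,
\begin{equation}
\label{result}
R_N\loc\le\Sens(k)B_{\btheta}+\widehat{\Stab}(k)\Bigl((\Cvg(k)+\sqrt r)\sqrt{C_1(N)}+2\Bigr),
\end{equation}
where $C_1(N)=4\kappa^2\max\{1,2M\}^2\log\Gamma(N)$, $\kappa=L^2/\sigma_b$ and $M=\|\mbx_0\|+\sigma_b\sqrt s/\mu$. In particular, \eqref{target} holds for all $t>0$ with $C_2=C_3=0$.
\end{theorem}
Appendix~\ref{app_proof} contains the whole proof for reading (a). Reading (b) needs only a different partition of $\Phi$, which is built in Appendix~\ref{app_scalar}. Definition~\ref{def_loc} follows \cite{eamaz2025}, whereas \cite{chen2020} localizes by $\PP\ell^2\le r$. Appendix~\ref{app_pop} proves \eqref{target} for that convention as well.

\section{An Illustration: Scalar Errors at One Target}
\label{sec_ex}
We show that the supremum in Definition~\ref{def_cov}(b) cannot be replaced by its value at $\mbT=\tilde\mbQ^\opt$.

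\noindent$\bullet$ \textbf{Solver:} Take $n=s=1$, $[\mu,L]=[\frac12,\frac32]$ and $b$ uniform on $\{-1,1\}$. Run two steps of \eqref{update} from $x_0=0$, with $\delta=1$, $W_1=W_2=\frac12$ and soft thresholds equal to zero. Then $\Alg^2(q,b)=(1-q/4)b$. We may take $\Cvg(2)=\frac9{16}$ and $\Stab^{\bar\mbQ}(2)=\frac14$. The set $\Theta$ is a single point, so $B_{\btheta}=0$.

\noindent$\bullet$ \textbf{Neural module:} Let $\xi$ be uniform on $[0,1)$ and independent of $b$. For $\phi\in\{1,2,\dots\}$, let $\varepsilon_\phi(\xi)\in\{-1,1\}$ encode the $\phi$-th binary digit of $\xi$. Set $Q^\opt=1$ and $Q_\phi=1+\varepsilon_\phi/2$. Each $Q_\phi$ is a step function, and hence a threshold network with one hidden layer.

\noindent$\bullet$ \textbf{Comparison of the two sides:} The losses are $\ell_\phi=\frac14+\frac18\varepsilon_\phi$. For $r\ge\frac9{64}$, all of them lie in the local class under either convention. The vectors $(\varepsilon_\phi(\xi_i))_{i\le N}$, for $\phi=1,2,\dots$, are independent and uniform on $\{-1,1\}^N$. Almost surely every sign pattern occurs, and so
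\[
\EE R_N\loc=\tfrac18\qquad\text{for every }N.
\]
However, $|Q_\phi-Q^\opt|=\frac12$ for every $\phi$, so the scalar error class has covering number one. With this value of $\Gamma$, the right side of \eqref{target} is $\mathcal O(N^{-1/2})$ for fixed $t$, and the inequality fails for large $N$.

The solver here is gradient descent, so the example also contradicts \cite[Theorem~5.1]{chen2020} as stated. The step that fails there is the comparison with the Rademacher complexity of the scalar errors, which is zero in this example.

\appendix
\section{Assumptions for Theorem~\ref{main}}
\label{app_assum}
Besides \eqref{cvg}--\eqref{sens}, we use the following parts of the assumptions in \cite{eamaz2025}.

\textbf{Assumption I:} The samples are i.i.d.\ copies of $(\bxi,\mbb)\in\mathcal Y\times\mathcal B$, and $\EE\mbb\mbb^\top=\sigma_b^2\mbI$ with $\sigma_b>0$.

\textbf{Assumption II:} The functions $\tilde\mbQ_\phi$ and $\tilde\mbQ^\opt$ take values in $\HH$.

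\noindent We do not need $\mbb$ to be bounded or independent of $\bxi$. Since $\EE_{\mbb}\|\tilde\mbQ^{-1}\bar\mbb\|^2\le\sigma_b^2s/\mu^2$, inequality \eqref{cvg} gives
\begin{equation}
\label{cvg2}
\bigl(\EE_{\mbb}\|\Alg^k_{\btheta}(\mbQ,\mbb)-\mbx^\opt(\mbQ,\mbb)\|^2\bigr)^{1/2}\le M\Cvg(k)
\end{equation}
for each fixed $\mbQ$. Convergence is used only through \eqref{cvg2}. The appendices of \cite{eamaz2025} let $\Cvg(k)$ denote an absolute error bound. With that convention, everything below holds with $M=1$.

\section{Proof of Theorem~\ref{main}}
\label{app_proof}
Write $S=\Stab^{\bar\mbQ}(k)$ and $c=M\Cvg(k)$. Equip $\Phi$ with the pseudometric $d(\phi,\phi')=\sup_{\bxi}\|\tilde\mbQ_\phi(\bxi)-\tilde\mbQ_{\phi'}(\bxi)\|$, and let $D\le L$ be its diameter.

\begin{lemma}
\label{lem_key}
The radius $\rho=\min\{\sqrt r,SD\}$ satisfies $\rho\le\kappa S(\sqrt r+2c)$.
\end{lemma}
\begin{proof}
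Fix $\bxi,\phi,\phi'$, and put $\mbA_1=\tilde\mbQ_\phi(\bxi)$ and $\mbA_2=\tilde\mbQ_{\phi'}(\bxi)$. Since $\mbA_1-\mbA_2=\mbA_1(\mbA_2^{-1}-\mbA_1^{-1})\mbA_2$,
\[
\|\mbA_1-\mbA_2\|\le L^2\|\mbA_1^{-1}-\mbA_2^{-1}\|_\Fro
=\kappa\bigl(\EE_{\mbb}\|\mbA_1^{-1}\bar\mbb-\mbA_2^{-1}\bar\mbb\|^2\bigr)^{1/2}\le\kappa(SD+2c).
\]
The last step is the triangle inequality through the two solver outputs, using \eqref{stab} once and \eqref{cvg2} twice. Taking the supremum gives $(1-\kappa S)D\le2\kappa c$.

If $\kappa S\ge1$, the claim follows from $\rho\le\sqrt r$. Otherwise, bound the minimum by a weighted average:
\[
\rho\le\kappa S\sqrt r+(1-\kappa S)SD\le\kappa S(\sqrt r+2c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Partition $\Phi$ into nonempty cells $\Phi_1,\dots,\Phi_m$ of diameter at most $2\epsilon$. Under reading (a), a minimal net gives $m\le\Gamma(N)$ and $\epsilon=N^{-1/2}$. Under reading (b), use Lemma~\ref{lem_scalar}. In both cases,
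\begin{equation}
\label{cells}
\log m\le4s^2\log\Gamma(N),\qquad\epsilon\le2\sqrt2\,sN^{-1/2}.
\end{equation}

\emph{Lower envelopes.} Let $h=\Sens(k)B_{\btheta}+S\epsilon$, and define, pointwise in $z$,
\[
u_j=\inf_{\btheta\in\Theta,\,\phi\in\Phi_j}\ell_{\btheta,\phi},\qquad u=\min_ju_j\ge0,\qquad v_j=u_j-u.
\]
By \eqref{stab} and \eqref{sens}, we have $|\ell_{\btheta,\phi}-\ell_{\btheta',\phi'}|\le\Sens(k)\|\btheta-\btheta'\|+S\,d(\phi,\phi')$. Thus two losses from one cell differ by at most $2h$. Also, changing $\phi$ alone moves a loss by at most $SD$, so $u_j\le u+SD$. For every $\ell=\ell_{\btheta,\phi}$ with $\phi\in\Phi_j$, it follows that
\begin{equation}
\label{bracket}
0\le\ell-u_j\le2h,\qquad0\le v_j\le\min\{\ell,SD\}.
\end{equation}

Fix the sample, and suppose that the local class is nonempty. Let $J$ index the cells that contribute a loss to it. The first part of \eqref{bracket} says that $|\ell-v_j-(u+h)|\le h$, so
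\[
\sigma_i\ell(z_i)\le h+\sigma_iv_j(z_i)+\sigma_i\bigl(u(z_i)+h\bigr).
\]
The last term does not depend on $\ell$ and has mean zero over the signs. Therefore
\begin{equation}
\label{finite}
R_N\loc\le h+\frac1N\EE_\sigma\max_{j\in J}Z_j,\qquad Z_j=\sum_{i=1}^N\sigma_iv_j(z_i).
\end{equation}

\emph{The finite maximum.} The second part of \eqref{bracket} gives $\PP_Nv_j^2\le\rho^2$ for $j\in J$. We now repeat Massart's argument. For $\tau>0$, Jensen's inequality and $\cosh y\le e^{y^2/2}$ give
\begin{equation}
\label{mgf}
\exp\Bigl(\tau\,\EE_\sigma\max_{j\in J}Z_j\Bigr)\le\sum_{j\in J}\prod_{i=1}^N\cosh\bigl(\tau v_j(z_i)\bigr)\le m\,e^{N\tau^2\rho^2/2}.
\end{equation}
Taking logarithms and optimizing over $\tau$ yields $\EE_\sigma\max_{j\in J}Z_j\le\rho\sqrt{2N\log m}$. By \eqref{finite} and Lemma~\ref{lem_key},
\begin{equation}
\label{sharp}
R_N\loc\le\Sens(k)B_{\btheta}+S\epsilon+\kappa S\bigl(\sqrt r+2M\Cvg(k)\bigr)\sqrt{\frac{2\log m}{N}}.
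\end{equation}
Substituting \eqref{cells} gives \eqref{result}.
\end{proof}

\section{Covering Analysis for Scalar Errors}
\label{app_scalar}
The distance to one target does not determine a matrix, but the distances to $4s^2$ suitable targets do.

\begin{lemma}
\label{lem_scalar}
Under Definition~\ref{def_cov}(b), $\Phi$ has a partition into at most $\Gamma(N)^{4s^2}$ cells of diameter at most $4\sqrt2\,sN^{-1/2}$.
\end{lemma}
\begin{proof}
Put $g=(L+\mu)/2$ and $a=(L-\mu)/2$. If $a=0$, one cell suffices, so assume $a>0$. Let $\omega$ be a primitive $s$-th root of unity. Consider the classical shift-and-modulation unitaries $\mbV_{pq}\mbe_j=\omega^{qj}\mbe_{j+p}$, with indices modulo $s$. Let $\mathcal U$ list the symmetric parts of their real and imaginary parts. It consists of $2s^2$ real symmetric matrices of norm at most one. For real symmetric $\mbY$, Parseval's identity gives
\begin{equation}
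\label{parseval}
\sum_{\mbU\in\mathcal U}\bigl(\tr(\mbY\mbU)\bigr)^2=\sum_{p,q}\Bigl|\sum_j\omega^{qj}Y_{j,j+p}\Bigr|^2=s\|\mbY\|_\Fro^2.
\end{equation}
The $4s^2$ constant targets $g\mbI\pm a\mbU$ lie in $\HH$. For each of them, partition $\Phi$ by a minimal $N^{-1/2}$-net of the scalar errors. The common refinement has at most $\Gamma(N)^{4s^2}$ cells.

Take $\phi,\phi'$ in one cell and fix $\bxi$. For $\mbA\in\HH$,
\[
4a\tr\bigl((\mbA-g\mbI)\mbU\bigr)=\|\mbA-(g\mbI-a\mbU)\|_\Fro^2-\|\mbA-(g\mbI+a\mbU)\|_\Fro^2.
\]
Each norm on the right is at most $2a\sqrt s$, and its values at $\mbA=\tilde\mbQ_\phi(\bxi)$ and $\mbA=\tilde\mbQ_{\phi'}(\bxi)$ differ by at most $2N^{-1/2}$. Each square therefore changes by at most $8a\sqrt{s/N}$. Hence $\mbY=\tilde\mbQ_\phi(\bxi)-\tilde\mbQ_{\phi'}(\bxi)$ satisfies $|\tr(\mbY\mbU)|\le4\sqrt{s/N}$ for all $\mbU\in\mathcal U$. By \eqref{parseval}, $\|\mbY\|^2\le\|\mbY\|_\Fro^2\le32s^2/N$.
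\end{proof}

\section{Analysis for Population Localization}
\label{app_pop}
Suppose that the local class is defined by $\PP\ell^2\le r$ and is nonempty. Only \eqref{mgf} needs to change. The set $J$ in \eqref{finite} is now deterministic, and \eqref{bracket} gives $\PP v_j^2\le\rho^2$ and $0\le v_j\le SL$ for $j\in J$. If $m=1$ or $\rho=0$, the maximum in \eqref{finite} has mean zero.

Otherwise we use the usual Bernstein form of the estimate, averaging over both the signs and the sample. Since $\cosh y\le1+y^2$ for $|y|\le1$,
\[
\exp\Bigl(\tau\,\EE\max_{j\in J}Z_j\Bigr)\le\sum_{j\in J}\bigl(\PP\cosh(\tau v_j)\bigr)^N\le m\,e^{N\tau^2\rho^2},\qquad0<\tau\le\frac1{SL}.
\]
The choice $1/\tau=SL+\rho\sqrt{N/\log m}$ gives
\[
\EE R_N\loc\le h+2\rho\sqrt{\frac{\log m}{N}}+\frac{SL\log m}{N}.
\]
By Lemma~\ref{lem_key} and \eqref{cells}, inequality \eqref{target} holds with twice the $C_1$ of Theorem~\ref{main}, with $C_2=0$, and with $C_3=2\sqrt2\,sL\log\Gamma(N)/\sqrt N$.

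\section{Limitations and Future Work}
Like Theorem~1 of \cite{eamaz2025}, our theorem takes the constants in \eqref{cvg}--\eqref{sens} as given. The estimates of those constants for particular thresholding networks are separate results of that paper, which we neither use nor reprove. The term $\Sens(k)B_{\btheta}$ does not decay with $N$, here or in the original bound. Partitioning $\Theta$ along with $\Phi$ would trade it for an entropy term, and the best such trade for structured binary weights remains to be determined.

\end{document}
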